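\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\algnewcommand{\LineComment}[1]{\Statex \(\triangleright\) #1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\gap}{gap}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\tilde{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Accelerated Solvers for Semidefinite Soft Covering and Quantum State Tomography via Spectral Diameter Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Rao and Mahoney accelerated covering linear programs by reducing the diameter of each coordinate. We develop a diameter reduction for covering problems whose variable is a positive semidefinite matrix, and whose constraints are replaced by concave rewards with convex derivative and bounded elasticity. The main example is maximum-likelihood quantum state tomography with $m$ measurement operators in dimension $n$. For this problem, the best known data-independent bound with logarithmic dependence on the dimension was $O(\log n/\epsilon)$ passes over the data, where $\epsilon$ is the error in the average log-likelihood.

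We obtain the accelerated rate $1/\sqrt\epsilon$. If the operators are given in factored form with total rank $r$, our solver takes $\tO((r+n)n^2/\sqrt\epsilon)$ expected operations in exact arithmetic. For rank-one measurements, this is the cost of $\tO(1/\sqrt\epsilon)$ passes with ordinary matrix multiplication. A second randomized implementation, for dense or rank-one operators, takes $\tO(1/\sqrt\epsilon)$ passes whenever $\epsilon\ge(n/m)^2$. A deterministic one always takes $\tO(\epsilon^{-3/4})$ passes. No bound depends on the width, on the conditioning of the measurements, or on the spectrum of the optimal state.

Our main technical result is that confining the mirror descent iterate to a set of logarithmic diameter keeps the negative eigenvalues of the gradient small. Gradient truncation is then unnecessary, and each step is a strongly convex problem in a factor of the matrix variable.
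\end{abstract}

\section{Introduction}

A soft covering problem over the semidefinite cone has the form
\begin{equation}\label{eq:cover}
\min_{X\succeq0}\ f(X),\qquad f(X)=\Tr X-\sum_{j=1}^m\phi_j(\ip{A_j,X}).
\end{equation}
Here $A_1,\dots,A_m$ are nonzero $n\times n$ Hermitian positive semidefinite matrices, and $\ip{X,Y}=\operatorname{Re}\Tr(X^*Y)$. We pay for the trace of $X$, and in place of a hard constraint $\ip{A_j,X}\ge1$ we collect a reward $\phi_j$ for covering $j$.

For $\kappa\ge1$, call a reward $\phi$ \emph{$\kappa$-regular} if it is $C^2$ on $(0,\infty)$, its derivative is convex, and
\[
0<-t\phi''(t)\le\kappa\,\phi'(t)\qquad\text{for all }t>0 .
\]
We set $\phi(0)=\lim_{t\to0}\phi(t)$, which may be $-\infty$. Positive multiples of $\log t$ and $\sqrt t$ are $1$-regular, and $-t^{-p}$ is $(p+1)$-regular for $p>0$.

We assume throughout that every $\phi_j$ is $\kappa$-regular and that \eqref{eq:cover} has a minimizer $X_\star$ with $\Tr X_\star\le1$. We write $\opt=f(X_\star)$. If the known bound on the trace is $R$, one replaces $\phi_j(t)$ by $\phi_j(Rt)/R$, and additive errors are multiplied by $R$.

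The dual of \eqref{eq:cover} is the fair packing problem
\begin{equation}\label{eq:pack}
\max_{y\ge0}\Big\{\sum_j\psi_j(y_j):\ \sum_jy_jA_j\preceq I\Big\},\qquad
\psi_j(y)=\inf_{t>0}\,(yt-\phi_j(t)).
\end{equation}
Every feasible $y$ has value at most $\opt$. We call $(X,y)$ an \emph{$\epsilon$-solution} if
\[
f(X)\le\opt+\epsilon,\qquad \sum_jy_jA_j\preceq(1+\epsilon)I,\qquad \sum_j\psi_j(y_j)\ge\opt-\epsilon .
\]

The most studied instance is maximum-likelihood quantum state tomography~\cite{Hradil}. Given measurement outcomes $A_j$ with frequencies $w_j>0$ that sum to one, the task is
\begin{equation}\label{eq:qst}
\max\Big\{L(\rho)=\sum_jw_j\log\ip{A_j,\rho}:\ \rho\succeq0,\ \Tr\rho=1\Big\}.
\end{equation}
This is \eqref{eq:cover} with $\phi_j=w_j\log$. For diagonal matrices it is the classical problem of log-optimal investment~\cite{Cover}. Our concern is the case in which the $A_j$ do not commute.

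Interior point methods solve \eqref{eq:qst} to high accuracy, but they need linear systems in $m$ or $n^2$ unknowns. First-order methods are instead measured in \emph{passes}, where a pass is the cost of one gradient evaluation and $O(1)$ products of $n\times n$ matrices. The relevant work comes from two directions.

The first treats \eqref{eq:qst} as a convex problem without a Lipschitz gradient. Lin, Cheng and Li~\cite{LCL} showed that a matrix version of Cover's multiplicative iteration needs $O(\log n/\epsilon)$ passes and eigendecompositions, and Zhao~\cite{Zhao} extended this rate to a class of problems over symmetric cones. A stochastic method~\cite{TCL} takes time $\tO(n^3/\epsilon^2)$, which is preferable when $m$ is very large. Accelerated Bregman methods~\cite{HRX} often show a $1/\sqrt\epsilon$ rate on the diagonal problem, but that rate is certified only numerically, during the run.

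The second is the study of width-independent solvers, whose running time depends at most polylogarithmically on the range of the input entries. For packing and covering linear programs (LPs), the rate $1/\epsilon$ is due to Allen-Zhu and Orecchia~\cite{AO15} and to Wang, Rao and Mahoney~\cite{WRM}. Diakonikolas and Kornowski~\cite{DK} recently obtained it in parallel. Width-independent solvers are also known for positive semidefinite programs~\cite{JY,ALO} and for fair packing with linear constraints~\cite{DFO,CMP}. None of these has a rate better than $1/\epsilon$.

In this paper, we give a width-independent solver that finds an $\epsilon$-solution in $\tO(\sqrt{\kappa/\epsilon})$ iterations, for any $\epsilon\le1/(4\kappa)$. The notation $\tO$ hides powers of $\log(mn/\epsilon)$. An iteration needs one eigendecomposition and one auxiliary minimization, which we implement in three ways. For tomography, the total costs apart from the $\tO(1/\sqrt\epsilon)$ eigendecompositions are as follows.
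\begin{center}
\begin{tabular}{lll}
\hline
Input & Cost & Type\\
\hline
factors of total rank $r$ & $\tO((r+n)n^2\epsilon^{-1/2})$ operations & randomized\\
dense or rank one, $m\ge n$ & $\tO(\epsilon^{-1/2}+\sqrt{n/m}\,\epsilon^{-3/4})$ passes & randomized\\
any & $\tO(\epsilon^{-3/4})$ passes & deterministic\\
\hline
\end{tabular}
\end{center}
To our knowledge, these are the first bounds for \eqref{eq:qst} that beat $1/\epsilon$ passes without a polynomial dependence on the dimension or the data. For example, suppose we have $m\ge n^2$ samples, each of weight $1/m$. A state whose likelihood is within a constant factor of the maximum can now be found in $\tO(\sqrt m)$ passes, where the bound of~\cite{LCL} gives $O(m\log n)$. We do not know whether $\tO(1/\sqrt\epsilon)$ gradient evaluations always suffice; the first implementation looks inside the factors, and it does not benefit from fast matrix multiplication.

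The improvement rests on two contributions.
\begin{itemize}
\item The first is a diameter reduction that needs no coordinates. The accelerated LP solvers of~\cite{AO15,WRM} use linear coupling~\cite{AO14}. They truncate the gradient, and they pay for the truncated part using a bound on the range of each coordinate. We bound the range of the \emph{logarithm} of the mirror descent iterate, and show that the gradient then has no large negative part at all.
\item The second is a way to solve the auxiliary problem at a cost that depends only polylogarithmically on its condition number. Whenever a full step might be too short to make progress, a sketched step that is about $n$ times cheaper increases a bounded determinant by a constant factor.
\end{itemize}

Section~\ref{sec:challenges} explains the obstacles and credits the tools we borrow. Section~\ref{sec:diameter} gives the diameter reduction, and Section~\ref{sec:solver} gives the solver and its analysis. The remaining proofs are in Appendix~\ref{sec:missing}.

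\section{High-level Description of Challenges}\label{sec:challenges}

The natural geometry for \eqref{eq:cover} is that of the von Neumann entropy, in which the maximally mixed state is within divergence $\log n$ of every state. Smoothness relative to a mirror map does not by itself permit acceleration~\cite{DTAB}. Aguirre and Ostrovskii~\cite{AgO} recently proved an $\Omega(1/\epsilon)$ lower bound for the von Neumann entropy in particular. A faster method must therefore use more structure.

In~\cite{WRM}, the extra structure is a box. Each variable is split into copies at different scales, so that the range of a copy is inversely proportional to its local Lipschitz constant. We cannot split $X$ in this way, because the eigenvectors of $X_\star$ are unknown. Changes of eigenvectors also create a difficulty of their own. In the diagonal case, a bounded change in $\log Z$ changes each $\ip{A_j,Z}$ by a bounded factor. For matrices this fails, since the exponential is not operator monotone. If $Z$ is nearly $e_1e_1^*$ and $A_j=e_2e_2^*$, a slight rotation of $Z$ multiplies $\ip{A_j,Z}$ by a huge factor, and the gradient at the old point says little about the gradient at the new one.

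We therefore make the step implicit, which means that the gradient is evaluated at the point where the step ends. Accelerated methods with exact entropic steps of this kind are known~\cite{DN}, and the difficulty is to compute the step. We write the increment as $VV^*$, in the manner of Burer and Monteiro~\cite{BM}, and use the Frobenius distance for $V$. The resulting problem is smooth regardless of the width. It need not be convex, because its Hessian contains the matrix $\nabla f$ as a term. The diameter reduction bounds the negative eigenvalues of $\nabla f$ and so makes it strongly convex.

The condition number of this problem is $O(1/\sqrt{\kappa\epsilon})$, so standard methods already give the last two rows of the table. For the first row, we pass to its dual, which has one weight for each $A_j$. The only obstruction to linear convergence there is a set of weights that are far too small, and we can detect and raise such weights cheaply.

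Several ingredients come from earlier work. The mirror step is the matrix exponentiated gradient update~\cite{TRW}, with a small multiple of the identity added as in fixed-share algorithms~\cite{HW}. The dual of our auxiliary problem uses the reciprocal penalty of~\cite{KS}. Raising the weights of overloaded constraints and charging this to a potential goes back to~\cite{CKMST}. Our sketches, maintained preconditioner and determinant potential follow ideas from~\cite{SS}, \cite{LS} and~\cite{CMPa}, respectively.

\section{Diameter Reduction over the Semidefinite Cone}\label{sec:diameter}

For $X\succ0$, we write
\[
\nabla f(X)=I-G(X),\qquad G(X)=\sum_j\phi_j'(\ip{A_j,X})A_j\succeq0 .
\]
As for covering LPs, the gradient is bounded above, but it can be arbitrarily negative. The covering structure enters through the next lemma, which says that $G$ can only grow when $X$ shrinks.

\begin{lemma}\label{lem:mono}
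If $X\succ0$, $0<c\le1$ and $Y\succeq cX$, then $G(Y)\preceq c^{-\kappa}G(X)$.
\end{lemma}
\begin{proof}
By regularity, $\phi_j'$ is decreasing and $t^\kappa\phi_j'(t)$ is nondecreasing. Hence $\phi_j'(\ip{A_j,Y})\le\phi_j'(c\ip{A_j,X})\le c^{-\kappa}\phi_j'(\ip{A_j,X})$. Multiply by $A_j$ and sum.
\end{proof}

Fix an integer $\Lambda\ge1$. Given points $X_i\succ0$ and step lengths $\alpha_i>0$, we use the mirror step
\begin{equation}\label{eq:mirror}
Z_i=\exp\big(\log Z_{i-1}-\alpha_i\nabla f(X_i)\big)+e^{-\Lambda}I .
\end{equation}
The last term is the diameter reduction. It costs only $ne^{-\Lambda}$ in trace, and it guarantees $\log Z_i\succeq-\Lambda I$. The two terms of \eqref{eq:mirror} commute, so we also have
\begin{equation}\label{eq:log}
\log Z_i-\log Z_{i-1}\succeq\alpha_i\,(G(X_i)-I).
\end{equation}

Suppose the gradient is very negative in some direction. By Lemma~\ref{lem:mono}, it was also negative in that direction during many earlier iterations. By \eqref{eq:log}, $\log Z$ has then traveled further than its diameter allows. The next lemma makes this precise.

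\begin{lemma}\label{lem:diameter}
Let $\tau>0$ satisfy $\eta:=32\Lambda\kappa\tau\le1/2$. Let $k\ge1$, $\alpha_i=\alpha_{i-1}/(1-\tau)$ and $\alpha_k\le1/(8\eta)$. Suppose that
\begin{enumerate}
\item $X_0\succ0$ and $G(X_0)\preceq I$;
\item $X_i\succeq(1-\tau)X_{i-1}$ and \eqref{eq:mirror} holds, for $1\le i<k$;
\item $e^{-\Lambda}I\preceq Z_i\preceq e^{\Lambda}I$ for $0\le i<k$.
\end{enumerate}
Then every $Y\succeq(1-\tau)X_{k-1}$ satisfies $\alpha_k\nabla f(Y)\succeq-\frac12I$.
\end{lemma}
\begin{proof}
Let $s=32\Lambda$, let $v$ be a unit vector, and put $\beta=v^*G(Y)v-1$. We must show that $\alpha_k\beta\le1/2$. This is immediate if $\beta\le2\eta$, so assume $\beta>2\eta$.

For $1\le i\le\min\{s,k\}$, we have $Y\succeq(1-\tau)^iX_{k-i}$. Lemma~\ref{lem:mono} and Bernoulli's inequality give $G(X_{k-i})\succeq(1-\eta)G(Y)$. Therefore
\[
v^*(G(X_{k-i})-I)v\ge(1-\eta)(1+\beta)-1\ge\beta/2-\eta>0 .
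\]
Since $G(X_0)\preceq I$, the index $i=k$ cannot be in this range, and so $k>s$. Also $\alpha_{k-i}\ge(1-s\tau)\alpha_k\ge\alpha_k/2$ for $i\le s$. Summing \eqref{eq:log} over the iterations $k-s,\dots,k-1$ yields
\[
2\Lambda\ge v^*(\log Z_{k-1}-\log Z_{k-s-1})v\ge\frac{s\alpha_k}{2}\Big(\frac\beta2-\eta\Big).
\]
Thus $\alpha_k\beta\le8\Lambda/s+2\eta\alpha_k\le1/4+1/4$.
\end{proof}

The upper bound on $Z_i$ in the third hypothesis does not have to be enforced. It will follow inductively from the convergence analysis.

\section{An Accelerated Solver for Soft Covering and Fair Packing}\label{sec:solver}

We fix the parameters in Section~\ref{sec:prelim} and state the algorithm and results in Section~\ref{sec:alg}. Sections~\ref{sec:md} and~\ref{sec:gd} analyze the two steps of an iteration, and Section~\ref{sec:couple} couples them. Section~\ref{sec:start} treats the starting point and completes the proofs.

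\subsection{Preliminaries and Parameters}\label{sec:prelim}

We work in exact arithmetic. Evaluating $\phi_j'$ or an elementary function, and drawing a Gaussian, have unit cost. We treat eigendecomposition as an exact primitive, charged $O(n^3)$ operations. Set
\begin{equation}\label{eq:param}
\Lambda=\lceil2\log(n/\epsilon)\rceil+20,\quad
\tau=\frac{\sqrt{\epsilon/\kappa}}{32\Lambda},\quad
C_k=\frac{(1-\tau)^{-k}}{n},\quad
\alpha_k=\tau C_k .
\end{equation}
Then $\alpha_k=C_k-C_{k-1}$. Let $T$ be the least $k$ with $C_k\ge3\Lambda/\epsilon$. The following calculation is done in Appendix~\ref{sec:missing}.

\begin{lemma}\label{lem:param}
If $0<\epsilon\le1/(4\kappa)$, then $\eta=32\Lambda\kappa\tau=\sqrt{\kappa\epsilon}\le1/2$, and $\alpha_k\le1/(8\eta)$ for $k\le T$. Moreover, $T=O(\Lambda^2\sqrt{\kappa/\epsilon})$ and $T(n+2)e^{-\Lambda}\le1$.
\end{lemma}

\subsection{The Accelerated Algorithm}\label{sec:alg}

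In iteration $k$, the gradient step looks for an $n\times n$ matrix $V_k$ such that
\begin{equation}\label{eq:implicit}
\begin{gathered}
X_k=(1-\tau)X_{k-1}+\tau V_kV_k^*,\\
\big\|(I+\alpha_k\nabla f(X_k))V_k-Z_{k-1}^{1/2}\big\|_F^2\le e^{-\Lambda}.
\end{gathered}
\end{equation}
Up to the error, this says $V_k=Z_{k-1}^{1/2}-\alpha_k\nabla f(X_k)V_k$. So it is an implicit gradient step from the square root of the mirror iterate.

\begin{algorithm}[ht]
\caption{Accelerated solver for soft covering and fair packing}\label{alg:main}
\begin{algorithmic}[1]
\State Set the parameters as in \eqref{eq:param}, and let $X_0\gets I$, $Z_0\gets I/n$.
\For{$k=1$ to $T$}
\LineComment{Implicit gradient step:}
\State Find $V_k$ and $X_k$ satisfying \eqref{eq:implicit}.
\LineComment{Mirror descent step with diameter reduction:}
\State $Z_k\gets\exp(\log Z_{k-1}-\alpha_k\nabla f(X_k))+e^{-\Lambda}I$
\EndFor
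\State \Return $X_T$ and $y$, where $y_j=\frac{1}{C_T-C_0}\sum_{k=1}^T\alpha_k\phi_j'(\ip{A_j,X_k})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose the $\phi_j$ are $\kappa$-regular, \eqref{eq:cover} has a minimizer of trace at most $1$, and $0<\epsilon\le1/(4\kappa)$. Then \eqref{eq:implicit} has a solution in every iteration, and Algorithm~\ref{alg:main} returns an $\epsilon$-solution after $T=O(\sqrt{\kappa/\epsilon}\,\log^2(n/\epsilon))$ iterations.
\end{theorem}

\begin{theorem}\label{thm:cost}
Under the same assumptions, an iteration can be implemented with one eigendecomposition and any one of the following.
\begin{enumerate}
\item[(a)] $\tO((r+n)n^2)$ operations in expectation, if we are given factorizations $A_j=Q_jQ_j^*$ with $r\le mn$ columns in total.
\item[(b)] $\tO(1+\sqrt{n/m}\,(\kappa\epsilon)^{-1/4})$ passes in expectation, if $m\ge n$ and the $A_j$ are either all given as dense matrices or all given as $q_jq_j^*$ for dense vectors $q_j$. A pass costs $O(mn^2)$ and $O(mn^{\omega-1})$ operations, respectively, where $\omega$ is the exponent of the matrix multiplication routine used.
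\item[(c)] $\tO((\kappa\epsilon)^{-1/4})$ passes, deterministically.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:implicit} can be checked in one pass, so randomness affects only the running time. The next two corollaries are proved in Appendix~\ref{sec:missing}.

\begin{corollary}\label{cor:qst}
For every instance of \eqref{eq:qst} and every $0<\epsilon\le1/4$, we can find a state $\rho$ with $L(\rho)\ge\max L-\epsilon$ at any of the costs tabulated in the introduction, for the corresponding form of input. At the same cost, we obtain a vector $y$ that maximizes $\sum_jw_j\log y_j$ subject to $\sum_jy_jA_j\preceq I$, up to additive error $2\epsilon$.
\end{corollary}

The second corollary covers the semidefinite relaxation of Max-Cut. The bound of~\cite{Zhao} for this problem is $O(\log n/\epsilon)$ iterations.

\begin{corollary}\label{cor:sdp}
For every $n\times n$ matrix $M\succeq0$ and $\epsilon\in(0,1)$, we can find a $(1-\epsilon)$-approximate solution of $\max\{\ip{M,Y}:Y\succeq0,\ Y_{jj}=1\ \forall j\}$ in $\tO(n^3/\sqrt\epsilon)$ expected operations. We can also do so deterministically with $\tO(\epsilon^{-3/4})$ matrix products and $\tO(\epsilon^{-1/2})$ eigendecompositions.
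\end{corollary}

The analysis of iteration $k$ relies on the invariant
\begin{equation}\label{eq:inv}
\begin{gathered}
\alpha_k\nabla f(Y)\succeq-\tfrac12I\quad\text{for all }Y\succeq(1-\tau)X_{k-1},\\
Z_{k-1}\succeq e^{-\Lambda}I,\qquad \Tr Z_{k-1}\le\Lambda .
\end{gathered}
\end{equation}
We assume it in the next two subsections and establish it by induction in Section~\ref{sec:couple}.

\subsection{Mirror Descent Step}\label{sec:md}

One eigendecomposition of $\log Z_{k-1}-\alpha_k\nabla f(X_k)$ gives $Z_k$, $\log Z_k$ and $Z_k^{1/2}$. The next lemma charges the linear cost of the increment $V_kV_k^*$ to the trace of the mirror iterate.

\begin{lemma}\label{lem:md}
If \eqref{eq:inv} and \eqref{eq:implicit} hold, then
\[
\alpha_k\ip{\nabla f(X_k),V_kV_k^*}\le\Tr Z_{k-1}-\Tr Z_k+(n+2)e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Write $\Gamma=\alpha_k\nabla f(X_k)$, $Z=Z_{k-1}$, $W=Z^{1/2}$, $V=V_k$ and $E=(I+\Gamma)V-W$. By \eqref{eq:inv}, $I+\Gamma\succeq I/2$. Completing the square gives
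\[
\ip{\Gamma,VV^*}+\|V-W\|_F^2=\Tr Z-\ip{Z,(I+\Gamma)^{-1}}+\ip{E,(I+\Gamma)^{-1}E}.
\]
The last term is at most $2e^{-\Lambda}$. Next use the Golden--Thompson inequality $\Tr e^{P+Q}\le\Tr(e^Pe^Q)$ for Hermitian $P,Q$, and then $e^{-x}\le(1+x)^{-1}$ for $x>-1$:
\[
\Tr Z_k-ne^{-\Lambda}=\Tr e^{\log Z-\Gamma}\le\ip{Z,e^{-\Gamma}}\le\ip{Z,(I+\Gamma)^{-1}} .
\]
Combining the two displays and dropping $\|V-W\|_F^2$ proves the lemma.
\end{proof}

\subsection{Implicit Gradient Step}\label{sec:gd}

Fix $k$, and write $\alpha=\alpha_k$, $B=(1-\tau)X_{k-1}$, $b_j=\ip{A_j,B}$ and $W=Z_{k-1}^{1/2}$. Define $h_j$ on $[0,\infty)$ by
\[
h_j(0)=0,\qquad h_j'(\pi)=\alpha\big(\phi_j'(b_j)-\phi_j'(b_j+\tau\pi)\big).
\]
By regularity, $h_j'$ is strictly increasing and concave, and $h_j'(0)=0$. It is bounded by $\bar d_j=\alpha\phi_j'(b_j)$. Let $S_0=I+\alpha\nabla f(B)$. From \eqref{eq:inv} and the formula for $\nabla f$,
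\begin{equation}\label{eq:S0}
S_0\succeq\tfrac12I,\qquad S_0+\sum_j\bar d_jA_j=(1+\alpha)I .
\end{equation}
Put $\pi_j(V)=\ip{A_jV,V}$. The auxiliary problem is to minimize
\[
\Phi(V)=\ip{S_0V,V}-2\ip{W,V}+\sum_jh_j(\pi_j(V)).
\]

\begin{lemma}\label{lem:convex}
In the Frobenius norm, each $h_j(\pi_j(\cdot))$ is convex and $(6\bar d_j\Tr A_j)$-smooth, and $\Phi$ is $1$-strongly convex and $6(1+\alpha)$-smooth. Moreover, $\Phi(0)-\min\Phi\le2\Lambda$, and every $V$ with
\[
\Phi(V)-\min\Phi\le\zeta:=\frac{e^{-\Lambda}}{3(1+\alpha)}
\]
satisfies \eqref{eq:implicit}.
\end{lemma}
\begin{proof}
The second derivative of $h_j(\pi_j(V))$ in a direction $H$ is
\[
4h_j''(\pi_j)\ip{A_jV,H}^2+2h_j'(\pi_j)\ip{A_jH,H}\ge0 .
\]
Cauchy--Schwarz gives $\ip{A_jV,H}^2\le\pi_j\ip{A_jH,H}$, and concavity of $h_j'$ gives $\pi h_j''(\pi)\le h_j'(\pi)$. So this derivative is at most $6\bar d_j\ip{A_jH,H}$. Adding $2\ip{S_0H,H}$ and using \eqref{eq:S0} proves the claims on convexity and smoothness.

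Direct differentiation gives
\[
\tfrac12\nabla\Phi(V)=\big(I+\alpha\nabla f(B+\tau VV^*)\big)V-W .
\]
By strong convexity, $\Phi(0)-\min\Phi\le\frac12\|\nabla\Phi(0)\|_F^2=2\Tr Z_{k-1}\le2\Lambda$. By smoothness, $\|\frac12\nabla\Phi(V)\|_F^2\le3(1+\alpha)(\Phi(V)-\min\Phi)$.
\end{proof}

Note that $\log(\Lambda/\zeta)=O(\Lambda)$ and $1+\alpha=O((\kappa\epsilon)^{-1/2})$.

\paragraph{Implementation (c).}
On a function with condition number $K$, Nesterov's method reduces the error by a factor $\xi$ in $O(\sqrt K\log(K/\xi))$ gradient evaluations~\cite{Nesterov}. We start it at $V=0$. Each gradient of $\Phi$ costs $O(1)$ passes, which gives the bound in Theorem~\ref{thm:cost}(c).

\paragraph{Implementation (b).}
We use the mini-batch Katyusha method~\cite[Section 5]{Katyusha}. Consider a sum of $m$ convex functions with smoothness constants $L_j$, which is itself $L_0$-smooth, plus a $1$-strongly convex term. For a batch size $b\le m$, the method reduces the expected error by a factor $\xi$ using
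\[
O\Big(\Big(m+b\sqrt{L_0}+\sqrt{m\textstyle\sum_jL_j}\Big)\log(1/\xi)\Big)
\]
gradients of summands. They are evaluated as weighted sums over batches or over all $m$ terms, with $O(1)$ proximal steps on the strongly convex term per batch.

We take the summands $h_j(\pi_j(\cdot))$ and $b=n$. By Lemma~\ref{lem:convex} and \eqref{eq:S0}, $L_0\le6(1+\alpha)$ and $\sum_jL_j\le6n(1+\alpha)$. So the count is $\tO(m+\sqrt{mn(1+\alpha)})$. A batch requires $n$ of the numbers $\ip{A_j,VV^*}$, one weighted sum of the same $A_j$, and its product with $V$. A proximal step is an $n\times n$ linear system with $n$ right-hand sides. Together these cost $O(n^3)$ for dense matrices and $O(n^\omega)$ for rank-one matrices, which is $O(n/m)$ of a pass in both cases. We run the method to expected error $\zeta/2$ and repeat until \eqref{eq:implicit} holds. By Markov's inequality, this gives the bound in Theorem~\ref{thm:cost}(b).

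\paragraph{Implementation (a).}
To remove the polynomial dependence on $\alpha$, we work with the dual of $\Phi$. For weights $d\in\mathbb R^m_{\ge0}$, let
\[
S(d)=S_0+\sum_jd_jA_j,\qquad V(d)=S(d)^{-1}W,\qquad c_j(x)=\sup_{\pi\ge0}\,(x\pi-h_j(\pi)),
\]
\[
\Psi(d)=\ip{W,S(d)^{-1}W}+\sum_jc_j(d_j).
\]
Since $h_j(\pi)\ge d_j\pi-c_j(d_j)$, we have $\Phi(V)\ge-\Psi(d)$ for all $V$ and $d$. From now on, $S$, $V$ and $\pi_j$ stand for $S(d)$, $V(d)$ and $\pi_j(V(d))$. The $\pi_j$ are positive because $W$ is invertible. The duality gap is
\[
\gap(d)=\Phi(V)+\Psi(d)=\sum_j\gap_j,\qquad \gap_j=h_j(\pi_j)+c_j(d_j)-d_j\pi_j .
\]
It bounds both $\Phi(V)-\min\Phi$ and $\Psi(d)-\inf\Psi$.

\begin{algorithm}[ht]
\caption{Implicit gradient step by light and full updates}\label{alg:inner}
\begin{algorithmic}[1]
\State $d\gets0$
\Loop
\State Obtain estimates $p_j\in[\pi_j/6,\ \pi_j/2]$ for all $j$.
\State Let $\delta_j=\max\{h_j'(p_j)-d_j,0\}$, and write $D=\sum_j\delta_jA_j$.
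\State Obtain an estimate $\sigma\in[\Tr(S^{-1}D),\ 4\Tr(S^{-1}D)]$.
\If{$\sigma>1$}\Comment{light step}
\State $d\gets d+\delta/\sigma$
\Else\Comment{full step}
\State Compute $V$ and all $\pi_j$ exactly. If $V$ satisfies \eqref{eq:implicit}, \Return $V$.
\State $d_j\gets d_j+(h_j'(\pi_j)-d_j)/96$ for all $j$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:inner}, each $d_j$ is always a convex combination of values of $h_j'$. Hence $\Psi(d)$ is finite and $0\le d_j\le\bar d_j$. By \eqref{eq:S0},
\begin{equation}\label{eq:Srange}
\tfrac12I\preceq S\preceq(1+\alpha)I .
\end{equation}

\begin{lemma}\label{lem:light}
A light step does not increase $\Psi$, and it multiplies $\det S$ by at least $5/4$.
\end{lemma}
\begin{proof}
Let $t=1/\sigma<1$. The matrix $tS^{-1/2}DS^{-1/2}$ is positive semidefinite, with trace in $[1/4,1]$. This proves the claim about the determinant.

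Since $(1+x)^{-1}\le1-x/2$ on $[0,1]$, we have $(S+tD)^{-1}\preceq S^{-1}-\frac t2S^{-1}DS^{-1}$. So the first term of $\Psi$ decreases by at least $\frac t2\sum_j\delta_j\pi_j$. If $\delta_j>0$, then $p_j$ is a subgradient of $c_j$ at $d_j+\delta_j=h_j'(p_j)$. By convexity, $c_j$ increases by at most $t\delta_jp_j\le\frac t2\delta_j\pi_j$.
\end{proof}

\begin{lemma}\label{lem:full}
A full step decreases $\Psi$ by at least $\gap(d)/192$.
\end{lemma}
\begin{proof}
Let $e_j=h_j'(\pi_j)>0$, $H=\sum_j(e_j-d_j)A_j$ and $t=1/96$.

First we bound the gap from below. Put $\pi'=\pi_jd_j/e_j$. By concavity, $h_j'(x)\ge e_jx/\pi_j$ for $x\le\pi_j$, and the reverse holds for $x\ge\pi_j$. Using $c_j(d_j)\ge d_j\pi'-h_j(\pi')$, we get, for either order of $\pi'$ and $\pi_j$,
\begin{equation}\label{eq:gapj}
\gap_j\ge\int_{\pi'}^{\pi_j}(h_j'(x)-d_j)\,dx\ge\int_{\pi'}^{\pi_j}\Big(\frac{e_jx}{\pi_j}-d_j\Big)dx=\frac{\pi_j(e_j-d_j)^2}{2e_j}.
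\end{equation}

Next we bound the curvature. Since $\sigma\le1$, we have $D\preceq S$. By concavity, $e_j\le h_j'(6p_j)\le6h_j'(p_j)\le6(d_j+\delta_j)$. Hence $\sum_je_jA_j\preceq12S$. The block matrix
\[
\sum_j\begin{pmatrix}e_j&e_j-d_j\\ e_j-d_j&(e_j-d_j)^2/e_j\end{pmatrix}\otimes A_j
\]
is positive semidefinite, and it remains so when its upper left block is raised to $12S$. Taking the Schur complement gives $HS^{-1}H\preceq12\sum_j\frac{(e_j-d_j)^2}{e_j}A_j$. With \eqref{eq:gapj}, this implies
\begin{equation}\label{eq:curv}
\ip{HV,S^{-1}HV}\le24\gap(d).
\end{equation}

Finally, $S+tH=(1-t)S+tS(e)\succeq S/2$, and
\[
(S+tH)^{-1}=S^{-1}-tS^{-1}HS^{-1}+t^2S^{-1}H(S+tH)^{-1}HS^{-1}.
\]
Using this identity, the convexity of $c_j$, and \eqref{eq:curv}, we obtain
\[
\Psi(d+t(e-d))-\Psi(d)\le t\sum_j\big(c_j(e_j)-c_j(d_j)-(e_j-d_j)\pi_j\big)+48t^2\gap(d).
\]
Since $c_j(e_j)=e_j\pi_j-h_j(\pi_j)$, the sum equals $-\gap(d)$. The right side is therefore $-\gap(d)/192$.
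\end{proof}

We have $\Psi\ge0$ and $\Psi(0)\le2\Lambda$. By the two lemmas, at the $i$-th full step
\[
\gap(d)\le192\,(\Psi(d)-\inf\Psi)\le384\Lambda\,(191/192)^{i-1}.
\]
The algorithm stops at the latest when this is at most $\zeta$, so there are $O(\Lambda)$ full steps. Each costs $O((r+n)n^2)$ operations. By Lemma~\ref{lem:light} and \eqref{eq:Srange}, at most $O(n\log(2+2\alpha))=O(n\Lambda)$ light steps occur in a row.

There are thus $\tO(n)$ light steps in all. They never form $S$, $D$ or $V$, and on average each needs only $\tO(1)$ matrix-vector products. This gives the next lemma, proved in Appendix~\ref{sec:missing}, and with it the bound in Theorem~\ref{thm:cost}(a).

\begin{lemma}\label{lem:implement}
Given the factors $Q_j$, Algorithm~\ref{alg:inner} can be implemented so that it finds a solution of \eqref{eq:implicit} in $\tO((r+n)n^2)$ expected operations.
\end{lemma}

\subsection{Coupling the Two Steps}\label{sec:couple}

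We need two properties of the starting point, which are verified in Section~\ref{sec:start}:
\begin{equation}\label{eq:start}
G(X_0)\preceq I,\qquad C_0\,(f(X_0)-\opt)\le1 .
\end{equation}
Let $\ell_k=f(X_k)-\ip{\nabla f(X_k),X_k}$ be the value at zero of the tangent to $f$ at $X_k$.

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:start}. For $1\le k\le T$, the invariant \eqref{eq:inv} holds, and
\begin{align}
C_k(f(X_k)-\opt)+\Tr Z_k&\le3+\sum_{i=1}^k\alpha_i(\ell_i-\opt),\label{eq:tele}\\
C_k(f(X_k)-\opt)+\tfrac12\Tr Z_k&\le3+\log n.\label{eq:pot}
\end{align}
\end{lemma}
\begin{proof}
Suppose the lemma holds for all indices below $k$. By \eqref{eq:pot} and the choice of $Z_0$, we have $\Tr Z_i\le6+2\log n\le\Lambda$ for $0\le i<k$. We also have $Z_i\succeq e^{-\Lambda}I$. So Lemma~\ref{lem:diameter} applies, by Lemma~\ref{lem:param}, and \eqref{eq:inv} holds for $k$. By Lemma~\ref{lem:convex}, the step \eqref{eq:implicit} exists.

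For $i\le k$, the definition of $X_i$ reads $C_{i-1}(X_i-X_{i-1})=\alpha_i(V_iV_i^*-X_i)$. Hence
\begin{align*}
C_if(X_i)-C_{i-1}f(X_{i-1})
&\le\alpha_if(X_i)+C_{i-1}\ip{\nabla f(X_i),X_i-X_{i-1}}\\
&=\alpha_i\ell_i+\alpha_i\ip{\nabla f(X_i),V_iV_i^*}\\
&\le\alpha_i\ell_i+\Tr Z_{i-1}-\Tr Z_i+(n+2)e^{-\Lambda}.
\end{align*}
The first line is convexity, and the last is Lemma~\ref{lem:md}. Sum over $i$ and subtract $C_k\opt$. Then $\Tr Z_0=1$, Lemma~\ref{lem:param} and \eqref{eq:start} give \eqref{eq:tele}.

By convexity again, $\ell_i-\opt\le\ip{G(X_i)-I,X_\star}$. So \eqref{eq:log} gives
\begin{align*}
\sum_{i=1}^k\alpha_i(\ell_i-\opt)&\le\ip{\log Z_k-\log Z_0,X_\star}\\
&\le(\Tr X_\star)\log(n\Tr Z_k)\le\log n+\tfrac12\Tr Z_k .
\end{align*}
Here we used $0\le\Tr X_\star\le1$ and $\log z\le z/2$. Substituting this into \eqref{eq:tele} proves \eqref{eq:pot}.
\end{proof}

\subsection{The Starting Point}\label{sec:start}

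The solver of~\cite{WRM} starts from a constant-factor approximation. Here the identity is good enough, because it covers every $j$ at least as well as the optimum does.

\begin{lemma}\label{lem:start}
The point $X_0=I$ satisfies \eqref{eq:start}.
\end{lemma}
\begin{proof}
We have $X_\star\preceq I$, and the $\phi_j$ are increasing. So $f(I)-\opt\le\Tr I=1/C_0$.

Now let $0\prec P\preceq I$ and $t>0$. Since $X_\star$ is a minimizer and $f$ is convex, $\ip{\nabla f(X_\star+tP),P}\ge0$. Since $X_\star+tP\preceq(1+t)I$, Lemma~\ref{lem:mono} gives $\ip{\nabla f((1+t)I),P}\ge0$. Let $t\to0$. As $P$ was arbitrary, $\nabla f(I)\succeq0$.
\end{proof}

The invariant \eqref{eq:inv} therefore holds in every iteration, and Theorem~\ref{thm:cost} follows from Sections~\ref{sec:md} and~\ref{sec:gd}. It remains to check that the output is an $\epsilon$-solution.

By \eqref{eq:pot}, $f(X_T)-\opt\le\Lambda/(2C_T)\le\epsilon$. Next, $C_T-C_0\ge2\Lambda/\epsilon$, so summing \eqref{eq:log} gives
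\[
\sum_jy_jA_j-I\preceq\frac{\log Z_T-\log Z_0}{C_T-C_0}\preceq\epsilon I .
\]
Finally, concavity gives $\psi_j(\phi_j'(t))=t\phi_j'(t)-\phi_j(t)$, so that $\ell_k=\sum_j\psi_j(\phi_j'(\ip{A_j,X_k}))$. Each $\psi_j$ is concave, and the left side of \eqref{eq:tele} is nonnegative. Hence
\[
\sum_j\psi_j(y_j)\ge\frac{\sum_{k=1}^T\alpha_k\ell_k}{C_T-C_0}\ge\opt-\frac{3}{C_T-C_0}\ge\opt-\epsilon .
\]
Together with the bound on $T$ in Lemma~\ref{lem:param}, this proves Theorem~\ref{thm:main}.

\appendix
\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
The value of $\eta$ is immediate. Since $\tau\le1/4$, we have $C_T\le4\Lambda/\epsilon$. So $\alpha_k\le4\Lambda\tau/\epsilon=1/(8\eta)$.

The choice of $\Lambda$ gives $n/\epsilon\le e^{\Lambda/2-10}$. Since $(1-\tau)^{-k}\ge e^{\tau k}$,
\[
T\le1+\tau^{-1}\log(3\Lambda n/\epsilon)\le1+32\Lambda^2\sqrt{\kappa/\epsilon}\le17\Lambda^2/\epsilon .
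\]
Therefore $T(n+2)\le51\Lambda^2e^{\Lambda/2-10}\le e^\Lambda$, because $\Lambda^2\le e^{\Lambda/2}$ for $\Lambda\ge20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Let $N=(r+n)n$. Using $S_0$ and the factors, we can multiply $S$ by a vector in $O(N)$ operations. Every randomized call below uses fresh randomness and has failure probability $\xi$.

\emph{The preconditioner.} We maintain a matrix $P$ with $I/2\preceq P\preceq S$, together with $P^{-1}$ and the numbers $\ip{A_j,P^{-1}}$. At the start and after each full step, we reset $P=S$ at cost $O(Nn)$. Light steps only increase $S$, so they preserve $P\preceq S$.

At the top of the loop, we run the power iteration $x\gets P^{-1}Sx$ from a Gaussian vector. By \eqref{eq:Srange}, with probability $1-\xi$ the normalized starting vector $P^{1/2}x$ has a component of size at least $(\xi/(n(2+\alpha)))^{O(1)}$ along a top eigenvector of $P^{-1/2}SP^{-1/2}$. So after $O(\log(n(2+\alpha)/\xi))$ steps, the quotient $x^*Sx/x^*Px$ is at least half its maximum.

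If the quotient is below $2$, we conclude that $S\preceq4P$. Otherwise, we set
\[
u=\frac{(S-P)x}{\sqrt{x^*(S-P)x}},\qquad P\gets P+uu^*,
\]
and run the power iteration again. By Cauchy--Schwarz, $uu^*\preceq S-P$, so $P\preceq S$ is preserved. The update multiplies $\det P$ by
\[
1+u^*P^{-1}u\ge1+\frac{|u^*x|^2}{x^*Px}=\frac{x^*Sx}{x^*Px}\ge2 .
\]
By \eqref{eq:Srange}, there are $O(n\Lambda)$ updates between resets. The Sherman--Morrison formula updates $P^{-1}$ and all the $\ip{A_j,P^{-1}}$ in $O(N)$ operations. Once $P\preceq S\preceq4P$, the number $\sigma=\sum_j\delta_j\ip{A_j,P^{-1}}$ is a valid estimate.

\emph{The estimates $p_j$.} We have $\pi_j=\|Q_j^*V\|_F^2$. Let $\Xi$ be a real $n\times q$ matrix with independent $\mathcal N(0,1/q)$ entries, where $q=O(\log(r/\xi))$. Apply the Johnson--Lindenstrauss lemma to the real and imaginary parts of the $r$ rows of the matrices $Q_j^*V$. With probability $1-\xi$,
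\[
\|Q_j^*V\Xi\|_F\in[0.9,1.1]\,\sqrt{\pi_j}\qquad\text{for all }j .
\]
We approximate $V\Xi=S^{-1}W\Xi$ by iterating $Y\gets Y+\frac14P^{-1}(W\Xi-SY)$ from $Y=0$. Each step costs $O(Nq)$ and contracts the error by $3/4$ in the norm defined by $S$. With probability $1-\xi$, $\|W\Xi\|_F^2\le\Lambda/\xi$. So $O(\Lambda+\log(1/\xi))$ steps achieve
\[
\|Y-V\Xi\|_F\le\frac{e^{-\Lambda/2}}{10(1+\alpha)} .
\]
By \eqref{eq:inv} and \eqref{eq:Srange}, $VV^*=S^{-1}Z_{k-1}S^{-1}\succeq e^{-\Lambda}(1+\alpha)^{-2}I$. Hence
\[
\|Q_j^*(Y-V\Xi)\|_F\le\sqrt{\Tr A_j}\,\|Y-V\Xi\|_F\le0.1\sqrt{\pi_j}.
\]
It follows that $p_j=\frac13\|Q_j^*Y\|_F^2$ lies in $[\pi_j/6,\pi_j/2]$.

\emph{Total cost.} If no call fails, there are $O(n\Lambda^2)$ randomized calls and $O(\Lambda)$ full steps. Take $\xi$ to be a small constant multiple of $1/(n\Lambda^2)$. Each call then costs $\tO(N)$. With probability at least $1/2$, no call fails and the algorithm stops within $\tO(Nn)$ operations. We restart whenever this budget is exceeded. The returned $V$ is tested exactly, so it is always correct.
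\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qst}]
Take $\phi_j=w_j\log$, which is $1$-regular. For a state $\rho$ and $t>0$,
\[
f(t\rho)=t-\log t-L(\rho)\ge1-L(\rho),
\]
with equality at $t=1$. So a maximizer of $L$ is a minimizer of $f$ with trace $1$, and $\opt=1-\max L$. Theorems~\ref{thm:main} and~\ref{thm:cost} apply, and $\rho=X_T/\Tr X_T$ satisfies $L(\rho)\ge\max L-\epsilon$.

In the dual, $\psi_j(y)=w_j+w_j\log(y/w_j)$. Dividing the output $y$ by $1+\epsilon$ makes it feasible and lowers its value by at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
Delete the zero rows and columns of $M$. Write $M=Q^*Q$, where $Q$ is square with columns $q_j$. Take $A_j=q_jq_j^*$ and $\phi_j(t)=2\sqrt t$, and let $s_\star$ be the value of the semidefinite program.

Given $X\succ0$, let $U$ have the unit columns $u_j=X^{1/2}q_j/\|X^{1/2}q_j\|$. Then $Y=U^*U$ is feasible, and $\ip{M,Y}=\|QU^*\|_F^2$. Moreover,
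\[
f(X)=\|X^{1/2}\|_F^2-2\ip{X^{1/2},QU^*}\ge-\ip{M,Y}.
\]
By continuity, $f\ge-s_\star$ on the whole cone. Conversely, let $U^*U$ be an optimal solution, and put $K=QU^*$ and $X=KK^*$. Then $\Tr X=s_\star$ and $\sum_j\|K^*q_j\|\ge\sum_j\ip{u_j,K^*q_j}=s_\star$. So $X$ is a minimizer of $f$, with trace $s_\star$ and value $-s_\star$.

Hence, given any $R\ge s_\star$, applying our theorems to $M/R$ with accuracy $\epsilon/4$ yields a feasible $Y$ of value $v\ge s_\star-\epsilon R/4$. If $v\ge R/4$, then $v\ge(1-\epsilon)s_\star$. Otherwise $s_\star\le R/2$, and we halve $R$. Since $\Tr M\le s_\star\le n\Tr M$, starting from $R=n\Tr M$ requires $O(\log 2n)$ runs. Parts (a) and (c) of Theorem~\ref{thm:cost} give the stated costs.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AgO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
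\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{ALO} Z.~Allen-Zhu, Y.~T. Lee and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. arXiv:1507.02259.
\bibitem{AO14} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
\bibitem{AO15} Z.~Allen-Zhu and L.~Orecchia. Nearly-linear time positive LP solver with faster convergence rate. \emph{STOC}, 2015.
\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95, 2003.
\bibitem{CKMST} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
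\bibitem{CMPa} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{APPROX}, 2016.
\bibitem{Cover} T.~M. Cover. An algorithm for maximizing expected log investment return. \emph{IEEE Trans. Inform. Theory}, 30, 1984.
\bibitem{CMP} F.~Criado, D.~Mart\'inez-Rubio and S.~Pokutta. Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.
\bibitem{DFO} J.~Diakonikolas, M.~Fazel and L.~Orecchia. Fair packing and covering on a relative scale. arXiv:1808.02517.
\bibitem{DK} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{DN} N.~Doikov and Yu.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{DTAB} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
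\bibitem{HRX} F.~Hanzely, P.~Richt\'arik and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045.
\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem{Hradil} Z.~Hradil. Quantum-state estimation. \emph{Phys. Rev. A}, 55, 1997.
\bibitem{JY} R.~Jain and P.~Yao. A parallel approximation algorithm for positive semidefinite programming. arXiv:1104.2502.
\bibitem{KS} M.~Ko\v{c}vara and M.~Stingl. PENNON: a code for convex nonlinear and semidefinite programming. \emph{Optim. Methods Softw.}, 18, 2003.
\bibitem{LS} Y.~T. Lee and A.~Sidford. Efficient inverse maintenance and faster algorithms for linear programming. \emph{FOCS}, 2015.
\bibitem{LCL} C.-M. Lin, H.-C. Cheng and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. Preprint, 2021.
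\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{TCL} C.-E. Tsai, H.-C. Cheng and Y.-H. Li. Fast minimization of expected logarithmic loss via stochastic dual averaging. \emph{AISTATS}, 2024.
\bibitem{TRW} K.~Tsuda, G.~R\"atsch and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem{WRM} D.~Wang, S.~Rao and M.~W. Mahoney. Unified acceleration method for packing and covering problems via diameter reduction. arXiv:1508.02439, 2015.
\bibitem{Zhao} R.~Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198, version of March 2026.
\end{thebibliography}
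\end{document}
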